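\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\la}{\lambda}

\begin{document}

\title[Null controllability with point masses]{A short proof of the null boundary controllability of a one-dimensional heat equation with internal point masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study heat conduction in a chain of $N+1$ non-homogeneous rods joined by $N$ point masses. The temperature is zero at the left end and is controlled at the right end. We give a short proof of the theorem, stated by Ammari and Bouzidi, that this system is null controllable in every time $T>0$ by an $H^1$ control given by a biorthogonal series. First, we bound the solution of a Cauchy problem for the eigenvalue equation by Gronwall's lemma. Next, we write this solution, up to a scalar factor, as the Laplace transform of a kernel supported in $[0,T]$. The biorthogonal family is then read off from the orthogonality of the eigenfunctions. No spectral gap and no spectral asymptotics are used. The coefficients need only be bounded and measurable, with density and conductivity bounded below by a positive constant and a nonnegative potential. The control is smooth and its cost is at most $Ce^{C/T}$.
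\end{abstract}

\subjclass[2020]{35K05, 93B05, 93B60, 34B24}
\keywords{Heat equation, point masses, boundary control, moment problem, biorthogonal family.}

\maketitle

\tableofcontents

\section{Introduction and main results}\label{sec1}

The control of media that carry concentrated masses has been studied since the work of Hansen and Zuazua \cite{HZ} on a string with one interior mass. Later contributions deal with beams \cite{CZ}, with strings carrying several masses \cite{AE}, and with heat conduction \cite{HM,BB,AAEN,AB}. The purpose of this paper is to give an elementary proof of the main theorem of Ammari and Bouzidi \cite[Theorem 1.1]{AB}.

Fix points $0=\ell_0<\ell_1<\dots<\ell_{N+1}=L$ and masses $M_1,\dots,M_N>0$. Let $u_j(t,x)$ be the temperature of the rod $\Omega_j=(\ell_j,\ell_{j+1})$, and let $z_j(t)$ be that of the mass at $\ell_j$. For $t>0$ they obey
\begin{equation}\label{sys}
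\left\{\begin{array}{ll}
\rho_j\partial_tu_j-\partial_x(\sigma_j\partial_xu_j)+q_ju_j=0\quad\text{in }\Omega_j,& j=0,\dots,N,\\[2pt]
u_{j-1}(t,\ell_j)=z_j(t)=u_j(t,\ell_j),& j=1,\dots,N,\\[2pt]
M_jz_j'(t)=(\sigma_j\partial_xu_j-\sigma_{j-1}\partial_xu_{j-1})(t,\ell_j),& j=1,\dots,N,\\[2pt]
u_0(t,0)=0.&
\end{array}\right.
\end{equation}
The control $h$ acts through
\begin{equation}\label{ctrl}
u_N(t,L)=h(t),
\end{equation}
and the state $U=\big((u_j)_{j=0}^N,(z_j)_{j=1}^N\big)$ starts from
\begin{equation}\label{init}
U(0)=U^0.
\end{equation}
We write $\rho,\sigma,q$ for the functions on $(0,L)$ that equal $\rho_j,\sigma_j,q_j$ on $\Omega_j$. Our standing assumption is that, for some $c_0>0$,
\begin{equation}\label{hyp}
\rho,\sigma,q\in L^\infty(0,L),\qquad \rho\ge c_0,\quad\sigma\ge c_0,\quad q\ge0\quad\text{a.e.}
\end{equation}
This covers the setting of \cite{AB}, where in addition $\rho_j,\sigma_j\in H^2(\Omega_j)$ and $q_j\in H^1(\Omega_j)$. The state space is
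\[
\HH=\prod_{j=0}^NL^2_{\rho_j}(\Omega_j)\times\R^N=L^2\big((0,L),\mu\big),\qquad \mu=\rho\,dx+\sum_{j=1}^NM_j\delta_{\ell_j},
\]
where $z_j$ is regarded as the value at $\ell_j$. Its inner product and norm are
\[
\langle u,v\rangle=\int_0^L\rho\,uv\,dx+\sum_{j=1}^NM_ju(\ell_j)v(\ell_j),\qquad\|u\|=\langle u,u\rangle^{1/2}.
\]
Let $(\la_n)_{n\in\N^*}$ be the eigenvalues of the uncontrolled system and $(\Phi_n)_{n\in\N^*}$ the corresponding eigenfunctions. They satisfy $(\sigma\Phi_n')(L)\ne0$; see Lemma \ref{eig}.

\begin{theorem}\label{main}
Assume \eqref{hyp} and let $T>0$. There are functions $\Theta_n\in C^\infty([0,T])$, given explicitly by \eqref{Theta}, such that
\begin{equation}\label{bio}
\int_0^T\Theta_n(t)e^{-\la_mt}\,dt=\delta_{nm},\qquad n,m\in\N^*,
\end{equation}
and such that the following holds for every $U^0\in\HH$. The series
\begin{equation}\label{series}
h(T-t)=\sum_{n\ge1}\frac{\langle U^0,\Phi_n\rangle}{(\sigma\Phi_n')(L)}\,e^{-\la_nT}\,\Theta_n(t)
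\end{equation}
converges in $C^p([0,T])$ for every $p\in\N$, hence in $H^1(0,T)$, and the solution of \eqref{sys}--\eqref{init} with this control satisfies
\[
u_j(T,\cdot)=0\quad(j=0,\dots,N),\qquad z_j(T)=0\quad(j=1,\dots,N).
\]
Moreover, with constants $C_p$ and $C$ that do not depend on $T$ or $U^0$,
\begin{equation}\label{cost}
\max_{[0,T]}|h^{(p)}|\le C_p\,e^{C/T}\,\|U^0\|,\qquad p\in\N.
\end{equation}
\end{theorem}

The series \eqref{series} is the one in \cite[Subsection 4.1]{AB}, except that the biorthogonal family is here constructed explicitly instead of being taken from an existence theorem. Thus Theorem \ref{main} contains \cite[Theorem 1.1]{AB}. The Schr\"odinger model that is also considered in \cite{AB} is not treated here.

The idea of the proof is as follows. Let $\psi(\cdot,\la)$ solve the eigenvalue equation with the Cauchy data $\psi=0$, $\sigma\psi'=1$ at the \emph{controlled} end, so that we may take $\Phi_n=\psi(\cdot,\la_n)$. Gronwall's lemma gives $|\psi|\le Ce^{C\sqrt{|\la|}}$. This is the only estimate in which the masses appear. From it we build a smooth kernel $K:[0,T]\to\HH$ with
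\begin{equation}\label{key}
\int_0^TK(t)e^{-\la t}\,dt=G(\la)\,\psi(\cdot,\la),\qquad G(\la)=\int_0^T\theta(t)e^{-\la t}\,dt,
\end{equation}
where $\theta$ is a positive bump function on $(0,T)$. Since the eigenfunctions are orthogonal in $\HH$, the function $\langle K(t),\Phi_n\rangle$ is orthogonal in $L^2(0,T)$ to $e^{-\la_mt}$ for every $m\neq n$. After normalization it is $\Theta_n$. Since $\theta$ is positive, the numbers $e^{-\la_nT}/G(\la_n)$ are bounded, and this makes \eqref{series} converge. The only estimate on the eigenvalues that we use is $\la_n>0$.

We now compare this with earlier work. The reduction to a moment problem, and the use of multipliers to construct biorthogonal families, are classical; see Fattorini and Russell \cite{FR}. For one mass, the moment method was carried out by Hansen and Martinez \cite{HM} with constant coefficients and by Ben Amara and Bouzidi \cite{BB} with variable ones. For several masses we know of two approaches. Avdonin, Avdonina, Edward and Nurtazina \cite{AAEN} assume more regular coefficients and, as described in \cite{AB}, deduce the result by transmutation from the exact controllability of a string with attached masses \cite{AE}. The argument of \cite{AB} goes through interlacing, Weyl's formula, sharp asymptotics of the eigenelements and a uniform spectral gap, and then appeals to the theory of Fattorini and Russell. We need none of these results. Avoiding the gap is more than a convenience: Remark \ref{gap} gives an example with two masses in which the uniform gap asserted in \cite[Subsection 3.3]{AB} fails.

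The ingredients of our kernel are known. Growth of order $1/2$ in $\la$ is classical for Sturm--Liouville equations and for strings with masses \cite{KK}. Series in the derivatives of a bump function appear in Tychonoff's example \cite{T} and underlie the flatness method \cite{LMR}. Two papers are especially close to ours.

Martin, Rosier and Rouchon \cite{MRR} use such series, with the Taylor coefficients in $\la$ of a Cauchy solution as generating functions, to control parabolic equations with rough coefficients. Their result extends that of Alessandrini and Escauriaza \cite{AlE}, but their hypotheses exclude point masses. They expand the controlled trajectory from the uncontrolled end and match it to the free trajectory at an intermediate time. This uses a lower bound on the growth of the eigenvalues, bounds on the boundary data of the eigenfunctions, and the analyticity in time of the free solution. Expanding from the controlled end, on the adjoint side, removes these steps.

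Ervedoza and Zuazua \cite{EZ} use the same bump function and the constant-coefficient version of $K$ to turn heat solutions into wave solutions, and then apply an observability inequality for waves. We borrow their device, but build the kernel from the operator of the rods and masses itself. The orthogonality of the eigenfunctions then takes the place of wave observability. This use of the kernel is our contribution, and we have not found it in the literature.

Section \ref{sec2} contains the standard facts on eigenelements and well-posedness, together with the bound on $\psi$. The kernel is constructed in Section \ref{sec3}, and Theorem \ref{main} is proved in Section \ref{sec4}.

\section{Eigenelements and well-posedness}\label{sec2}

We use the symmetric form
\[
a(u,v)=\int_0^L(\sigma u'v'+quv)\,dx,\qquad u,v\in H^1(0,L).
\]
By \eqref{hyp} it is bounded and coercive on $\mathcal V=H_0^1(0,L)$. The embedding $\mathcal V\subset\HH$ is dense, because $\mathcal V$ contains $C_c^\infty(0,L)$. It is compact, because the embedding $\mathcal V\subset C([0,L])$ is compact.

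\subsection{The eigenelements}
For $\la\in\CC$, consider functions $\phi\in H^1(0,L)$ whose flux $\sigma\phi'$ is absolutely continuous on each rod and which satisfy
\begin{equation}\label{ode}
\left\{\begin{array}{ll}
-(\sigma\phi')'+q\phi=\la\rho\phi\quad\text{in }\Omega_j,&j=0,\dots,N,\\[2pt]
(\sigma\phi')(\ell_j^-)=(\sigma\phi')(\ell_j^+)+\la M_j\phi(\ell_j),&j=1,\dots,N.
\end{array}\right.
\end{equation}
On a rod, this is a linear first-order system for $(\phi,\sigma\phi')$ whose coefficients are bounded in $x$ and affine in $\la$. At a mass, the pair is multiplied by a matrix that is affine in $\la$. Solving from right to left, we obtain a unique solution $\psi(\cdot,\la)$ of \eqref{ode} with
\begin{equation}\label{cauchy}
\psi(L,\la)=0,\qquad(\sigma\psi')(L,\la)=1.
\end{equation}
No condition is imposed at $x=0$. The Picard iterates are polynomials in $\la$ and converge uniformly for bounded $\la$. Hence $\psi$ is continuous in $(x,\la)$, entire in $\la$, and real for real $\la$.

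\begin{lemma}\label{eig}
There are numbers $0<\la_1<\la_2<\cdots$ such that the functions $\Phi_n=\psi(\cdot,\la_n)$ belong to $\mathcal V$ and form an orthogonal basis of $\HH$. For every $v\in H^1(0,L)$ with $v(0)=0$,
\begin{equation}\label{green}
a(v,\Phi_n)=\la_n\langle v,\Phi_n\rangle+v(L).
\end{equation}
\end{lemma}

\begin{proof}
The spectral theorem for compact self-adjoint operators provides an orthogonal basis $(\Phi_n)$ of $\HH$ and a nondecreasing sequence $\la_n>0$ such that $\Phi_n\in\mathcal V$ and $a(v,\Phi_n)=\la_n\langle v,\Phi_n\rangle$ for all $v\in\mathcal V$. Taking $v$ supported in one rod gives the first line of \eqref{ode}. Taking $v$ supported near $\ell_j$ and integrating by parts gives the second.

Since $\Phi_n(L)=0$, uniqueness for the Cauchy problem yields $\Phi_n=(\sigma\Phi_n')(L)\,\psi(\cdot,\la_n)$. So the eigenvalues are simple, $(\sigma\Phi_n')(L)\neq0$, and we may rescale to get $\Phi_n=\psi(\cdot,\la_n)$.

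Finally, integrate $a(v,\Phi_n)$ by parts on each rod. The boundary terms add up to $\la_n\sum_jM_jv(\ell_j)\Phi_n(\ell_j)+v(L)$, which gives \eqref{green}.
\end{proof}

The terms of \eqref{series} do not change when $\Phi_n$ is rescaled, so we keep the normalization $(\sigma\Phi_n')(L)=1$ from now on. Put
\[
R=\exp\Big(\int_0^L\big(\sigma^{-1}+q+\rho\big)\,dx+\sum_{j=1}^NM_j\Big)>1.
\]

\begin{proposition}\label{growth}
We have $\psi(x,\la)=\sum_{k\ge0}g_k(x)\la^k$, where the $g_k$ are real continuous functions on $[0,L]$ and
\begin{equation}\label{gk}
\max_{[0,L]}|g_k|\le\frac{R^{k+1}}{(k!)^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $r\ge1$ and $|\la|\le r^2$, and set $E=r|\psi|+|\sigma\psi'|$. Almost everywhere on each rod,
\[
|E'|\le r\sigma^{-1}|\sigma\psi'|+(q+r^2\rho)|\psi|\le r\,(\sigma^{-1}+q+\rho)\,E.
\]
At each mass,
\[
E(\ell_j^-)\le E(\ell_j^+)+r^2M_j|\psi(\ell_j,\la)|\le(1+rM_j)E(\ell_j^+)\le e^{rM_j}E(\ell_j^+).
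\]
As $E(L)=1$, Gronwall's lemma gives $|\psi(x,\la)|\le R^{\,r}$ on $[0,L]$. By Cauchy's formula on the circle $|\la|=r^2$, the Taylor coefficient $g_k$ is continuous and $|g_k|\le R^{\,r}r^{-2k}$. Choose $r=k+1$ and use $(k+1)^k\ge k!$.
\end{proof}

\subsection{Well-posedness}
Let $U^0\in\HH$ and $h\in H^1(0,T)$. As usual, a solution of \eqref{sys}--\eqref{init} is a function $U\in C([0,T];\HH)\cap L^2(0,T;H^1(0,L))$ such that $U(0)=U^0$, such that $U(t,0)=0$ and $U(t,L)=h(t)$ for a.e.\ $t$, and such that
\begin{equation}\label{weak}
\frac{d}{dt}\langle U,v\rangle+a(U,v)=0\quad\text{in }\mathcal D'(0,T),\qquad\text{for all }v\in\mathcal V.
\end{equation}
One obtains \eqref{weak} by multiplying the heat equations by $v$, integrating by parts, and replacing the jump of the flux at $\ell_j$ by $M_jz_j'$.

\begin{proposition}
For $U^0\in\HH$ and $h\in H^1(0,T)$, Problem \eqref{sys}--\eqref{init} has exactly one solution.
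\end{proposition}

\begin{proof}
We use the theorem of J.-L. Lions \cite[Theorem 10.9]{B}. Since $\mathcal V$ is densely and continuously embedded in $\HH$ and $a$ is bounded and coercive on $\mathcal V$, it gives, for all $Y^0\in\HH$ and $f\in L^2(0,T;\mathcal V')$, a unique $Y\in C([0,T];\HH)\cap L^2(0,T;\mathcal V)$ with $Y'+a(Y,\cdot)=f$ in $\mathcal V'$ and $Y(0)=Y^0$. Let $w(x)=x/L$. Then $U$ is a solution precisely when $Y=U-hw$ solves this problem with $Y^0=U^0-h(0)w$ and $f=-h'\langle w,\cdot\rangle-h\,a(w,\cdot)$.
\end{proof}

\section{The kernel}\label{sec3}

In this section we establish \eqref{key}. Fix $T>0$ and define
\[
\theta(t)=\exp\Big(-\frac{6R}{t}-\frac{6R}{T-t}\Big)\quad(0<t<T),\qquad\theta(0)=\theta(T)=0.
\]
As in \eqref{key}, let $G(\la)=\int_0^T\theta(t)e^{-\la t}\,dt$.

\begin{theorem}\label{kernel}
The series
\begin{equation}\label{K}
K(t)=\sum_{k\ge0}\theta^{(k)}(t)\,g_k
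\end{equation}
defines a function $K\in C^\infty([0,T];\HH)$. For each $p\in\N$ there is a constant $B_p$, independent of $T$, with $\|K^{(p)}(t)\|\le B_p$ on $[0,T]$. For every $\la\in\R$,
\begin{equation}\label{laplace}
\int_0^TK(t)e^{-\la t}\,dt=G(\la)\,\psi(\cdot,\la).
\end{equation}
\end{theorem}

The proof rests on the following familiar bound for the derivatives of $\theta$.

\begin{lemma}\label{bump}
The function $\theta$ is smooth on $[0,T]$, all its derivatives vanish at $0$ and $T$, and
\begin{equation}\label{thetak}
\max_{[0,T]}|\theta^{(k)}|\le\frac{(k!)^2}{(2R)^k},\qquad k\in\N.
\end{equation}
\end{lemma}

\begin{proof}
Let $0<t<T$ and $d=\min(t,T-t)$. For $s>0$, the map $\zeta\mapsto1/\zeta$ sends the disc $|\zeta-s|\le s/2$ onto the disc with diameter $[\frac{2}{3s},\frac2s]$. Hence, for $|\zeta-t|\le d/2$,
\[
\operatorname{Re}\frac1\zeta\ge\frac2{3t},\qquad\operatorname{Re}\frac1{T-\zeta}\ge\frac2{3(T-t)},\qquad\text{and so}\quad|\theta(\zeta)|\le e^{-4R/d}.
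\]
Cauchy's inequality gives
\[
|\theta^{(k)}(t)|\le k!\Big(\frac2d\Big)^ke^{-4R/d}=\frac{k!}{(2R)^k}\,y^ke^{-y},\qquad y=\frac{4R}d.
\]
The right-hand side tends to $0$ as $d\to0$, which proves the first two claims. The third follows from $y^ke^{-y}\le k!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
By \eqref{gk} and \eqref{thetak},
\[
|\theta^{(k+p)}(t)\,g_k(x)|\le R\,\Big(\frac{(k+p)!}{k!}\Big)^2\,2^{-k}.
\]
For fixed $p$, the right-hand side is summable in $k$ and does not depend on $t$, $x$ or $T$. Thus \eqref{K} and all its termwise time derivatives converge uniformly on $[0,T]\times[0,L]$. As $\mu$ is finite, they converge uniformly in $\HH$, and the bounds $B_p$ follow.

By Lemma \ref{bump}, integration by parts produces no boundary terms, so
\[
\int_0^T\theta^{(k)}(t)e^{-\la t}\,dt=\la^kG(\la).
\]
Multiplying by $g_k$ and summing over $k$ gives \eqref{laplace}.
\end{proof}

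\section{Controllability}\label{sec4}

We first record the moment problem.

\begin{lemma}\label{moments}
Let $U^0\in\HH$ and $h\in H^1(0,T)$. The solution of \eqref{sys}--\eqref{init} satisfies $U(T)=0$ if and only if
\begin{equation}\label{mom}
\int_0^Th(T-t)e^{-\la_nt}\,dt=e^{-\la_nT}\langle U^0,\Phi_n\rangle,\qquad n\in\N^*.
\end{equation}
\end{lemma}

\begin{proof}
Take $v=\Phi_n$ in \eqref{weak} and $v=U(t)$ in \eqref{green}. This gives
\[
\frac{d}{dt}\langle U,\Phi_n\rangle+\la_n\langle U,\Phi_n\rangle=-h,
\]
and therefore
\[
\langle U(T),\Phi_n\rangle=e^{-\la_nT}\langle U^0,\Phi_n\rangle-\int_0^Th(T-t)e^{-\la_nt}\,dt.
\]
The claim follows because $(\Phi_n)$ is complete in $\HH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\theta>0$ on $(0,T)$ and $\la_n>0$,
\begin{equation}\label{lower}
G(\la_n)\ge e^{-\la_nT}G(0)>0.
\end{equation}
Define
\begin{equation}\label{Theta}
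\Theta_n(t)=\frac{\langle K(t),\Phi_n\rangle}{G(\la_n)\|\Phi_n\|^2}.
\end{equation}
By \eqref{laplace} with $\la=\la_m$,
\[
\int_0^T\Theta_n(t)e^{-\la_mt}\,dt=\frac{G(\la_m)\langle\Phi_m,\Phi_n\rangle}{G(\la_n)\|\Phi_n\|^2}=\delta_{nm},
\]
which is \eqref{bio}.

Let $U^0\in\HH$. By \eqref{lower} and Parseval's identity, the orthogonal series
\begin{equation}\label{W}
W=\sum_{n\ge1}\frac{e^{-\la_nT}}{G(\la_n)}\,\frac{\langle U^0,\Phi_n\rangle}{\|\Phi_n\|^2}\,\Phi_n
\end{equation}
converges in $\HH$, and $\|W\|\le\|U^0\|/G(0)$. By Theorem \ref{kernel}, the linear map $v\mapsto\langle K(\cdot),v\rangle$ is bounded from $\HH$ to $C^p([0,T])$ for every $p$. It sends the $n$th term of \eqref{W} to the $n$th term of \eqref{series}. So \eqref{series} converges in every $C^p([0,T])$, and its sum is
\begin{equation}\label{closed}
h(T-t)=\langle K(t),W\rangle.
\end{equation}
Integrating \eqref{series} term by term against $e^{-\la_mt}$ and using \eqref{bio}, we obtain \eqref{mom}. Hence $U(T)=0$ by Lemma \ref{moments}.

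It remains to bound $h$. On $[T/4,3T/4]$ we have $\theta\ge e^{-32R/T}$, so $G(0)\ge\frac T2e^{-32R/T}$. By \eqref{closed},
\[
\max_{[0,T]}|h^{(p)}|\le B_p\|W\|\le\frac{2B_p}{T}\,e^{32R/T}\|U^0\|\le2B_p\,e^{(32R+1)/T}\|U^0\|.
\]
This proves \eqref{cost}.
\end{proof}

We end with the example announced in the introduction. It plays no part in the proof.

\begin{remark}\label{gap}
With two masses, the eigenvalues need not be uniformly separated. Take $N=2$, $\rho=\sigma=1$, $q=0$, $M_1=M_2=1$, $\ell_1=1$, $\ell_2=\frac32$ and $L=\frac52$. Let $\la=\nu^2$ with $\sin\nu\neq0$. We look for eigenfunctions that equal $\sin\nu x$ on $(0,1)$ and are even or odd about $x=\frac54$. On the middle rod they are multiples of $\cos\nu(x-\frac54)$ and $\sin\nu(x-\frac54)$. The conditions at the masses reduce, respectively, to
\[
\cot\nu=\nu+\tan\frac\nu4\qquad\text{and}\qquad\cot\nu=\nu-\cot\frac\nu4.
\]
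Put $\nu=k\pi+\varepsilon$, where $k$ is a large odd integer and $0<\varepsilon\le1/k$. Both right-hand sides are continuous in $\varepsilon$ and equal to $k\pi+O(1)$. The left-hand side $\cot\varepsilon$ decreases from $+\infty$ to $\cot(1/k)<k$. So each equation has a root, and this root satisfies
\[
\varepsilon=\frac1{k\pi}+O(k^{-2}),\qquad\nu^2=k^2\pi^2+2+O(k^{-1}).
\]
The two eigenvalues so obtained are distinct, because eigenvalues are simple and the two eigenfunctions have opposite parity. They differ by $O(k^{-1})$, whence
\[
\liminf_{n\to\infty}\,(\la_{n+1}-\la_n)=0.
\]
Theorem \ref{main} applies to this example as to any other.
\end{remark}

\end{document}
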